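\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Safe Distributed Optimal Output Consensus of Nonholonomic Agents: Convergence Rates and Matching Lower Bounds at Sharp Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how fast agents can agree on a constrained optimum when each must stay in its own convex safety zone and can measure its gradient only at its current output. The agents are bracket-generating nonholonomic systems driven through integrator chains with bounded signals. They start at rest inside their zones and know the intersection of the zones. The objectives are smooth and strongly convex. We construct a safe distributed protocol whose rate depends on two explicit indices, $\kappa$ for approaching the boundary and $\nu$ for moving in the hardest direction. Its error is $O(e^{-ct})$ if $\kappa<1$, $O(e^{-c\sqrt t})$ if $\kappa=1$, and $O(t^{-\kappa/((\kappa-1)\nu)})$ if $\kappa>1$. We then assume a regularity condition on the Lie brackets and a nondegenerate boundary point. Under these conditions no deterministic safe protocol, even a centralized one, improves the polynomial rate in the worst case. The rate $e^{-c\sqrt t}$ is also optimal, up to the value of $c$, if the critical agent needs longer brackets to span the output space than to enter its zone. Examples with different zones show that measured gradients give strictly slower convergence than a known optimum, and that a mixed network can be slower than both corresponding homogeneous networks.
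\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{D}{istributed} optimal consensus asks a network of agents to agree on the minimizer of a sum of private objectives by communicating with neighbors. For agents without dynamics, subgradient methods \cite{nedic} solve the problem, and gradient tracking \cite{next,qu} gives exponential convergence for smooth and strongly convex objectives.

For physical agents, a common design places a tracking controller below a decision-making layer \cite{tang}. Small-gain arguments extend this design to nonlinear agents and to gradients measured at the output \cite{liu}. For a single nonholonomic system of degree two, \cite{gz} obtained exponential convergence to a neighborhood of an unconstrained optimum.

Safety requires the outputs to satisfy constraints during the whole transient, and is often enforced by control barrier functions \cite{ames}. Ma, Liang and Hong \cite{ma} pointed out that it conflicts with optimality when the optimum lies on the boundary of the safety zone. They addressed the conflict by an expanding constraint set, for linear agents with measured gradients in a common zone of bounded curvature. They left nonlinear agents and different safety constraints for future work. Since then, \cite{deli} has enforced transient state constraints in feedback optimization of stable plants, and \cite{shang} has treated nonlinear agents with private constraints. The latter work assumes a time-invariant tracking layer that stabilizes each constant reference. For the pose of a wheeled vehicle, no continuous controller of this kind exists \cite{brockett}.

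Related questions arise in sub-Riemannian geometry. The cost of following a curve inside a sub-Riemannian tube was estimated in \cite{jean01,jp}. The effect of boundary regularity on accessibility and related properties of domains in Carnot groups was studied in \cite{bm,mm}. These works concern one kinematic system whose destination is known.

The main challenge in our problem is that the destination has to be learned. An agent can locate the optimum accurately only by going close to it. Near the boundary, however, it has no room for the maneuvers that would correct its position. Example~\ref{ex1} explains this in detail.

The main contributions are as follows.

1) For bracket-generating agents with bounded actuators and different compact convex zones, we design a safe distributed protocol that uses only measured gradients (Assumptions~\ref{a1}--\ref{a4}). Theorem~\ref{thup} bounds its error by an exponential, a stretched exponential or a power of time. The bound is explicit in the bracket lengths, the actuator orders and the regularity of the boundaries.

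2) For regular brackets (Assumption~\ref{a5}) and a sharp boundary point (Definition~\ref{dsharp}), Theorem~\ref{thlow} proves that no deterministic safe protocol improves the polynomial rate. It also proves that the stretched exponential is unavoidable if the critical agent needs longer brackets to span the output space than to enter its zone. To our knowledge, these are the first matching upper and lower rate bounds for safe optimal consensus of nonholonomic agents.

3) Under the same conditions, we quantify two features of \cite{ma}. Over common zones, bounded curvature compensates for exactly one order of brackets in the worst case (Corollary~\ref{cor}). With different zones, measured gradients can force a strictly slower rate than a known optimum (Theorem~\ref{thknown} and Section~\ref{sex}).

We use several known tools: expanding sets \cite{ma}, gradient tracking \cite{next,qu}, commutators of flows \cite{nsw,jeanbook} and resisting oracles \cite{ny}. Lemma~\ref{lphi} follows the idea of privileged coordinates \cite{bell}, with Euclidean orders of vanishing in place of nonholonomic ones.

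The rest of the paper is arranged as follows. Section~\ref{sprob} formulates the problem and Section~\ref{sprot} gives the protocol. Section~\ref{sup} proves safety and convergence, and Section~\ref{slow} proves the lower bounds. Section~\ref{sex} contains examples and Section~\ref{scon} concludes.

\textit{Notations:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\mathcal B(w,\delta)$ is a closed ball, and $P_\Omega$ is the projection onto $\Omega$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the agents, the zones, the graph, the initial outputs and the numbers $\sigma,L,G$ below, but not on time or on the particular objectives. Constants with subscripts keep their values.

\section{Preliminaries and Problem Formulation}\label{sprob}

\subsection{Graph theory}
The agents $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph with adjacency weights $a_{ij}\in\{0,1\}$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$. We put $\gamma=\lambda_2/N$.

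\subsection{Lie brackets and words}
Let $X_1,\dots,X_m$ be smooth vector fields on $\mathbb R^p$. A \emph{bracket of length $l$} is a field $[Y_1,[Y_2,\dots,Y_l]]$ with every $Y_j\in\{\pm X_1,\dots,\pm X_m\}$. Let $\Delta^j(y)$ be the span at $y$ of the brackets of length at most $j$.

An \emph{arc of length $\tau$} is the flow of one field $\pm X_b$ for time $\tau$, and a \emph{word} is a finite sequence of arcs. A word defines a path from every starting point, and hence an end map. Running the word backward inverts that map.

We use two classical facts \cite{nsw,jeanbook}.
\begin{itemize}
\item[F1:] For a bracket $V$ of length $l$, there is a word of at most $3\cdot2^{l-1}$ arcs, each of length $\tau$, whose end map is $y\mapsto y+\tau^lV(y)+O(\tau^{l+1})$. The sequence of fields does not depend on $\tau$ or $y$.
\item[F2:] (Chow--Rashevskii) Suppose that the brackets span $\mathbb R^p$ on a connected open set. Any two points of a compact subset can be joined inside the open set by a word with uniformly bounded length and number of arcs.
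\end{itemize}

\subsection{Problem formulation}
Agent $i$ has output $y_i\in\mathbb R^p$, input $u_i\in\mathbb R^{m_i}$ and dynamics
\begin{equation}\label{sys}
\dot y_i=\sum_{b=1}^{m_i}v_{i,b}X_{i,b}(y_i),\qquad v_i^{(\ell_i-1)}=u_i,
\end{equation}
where the fields are smooth and $\ell_i\ge1$. Thus $\ell_i=1$ is velocity control, and $\ell_i=2$ models inertia. An input is \emph{admissible} if $\|v_i^{(j)}\|\le1$ for $0\le j\le\ell_i-1$. Agent $i$ has a safety zone $\Omega_i$ and a private objective $f_i$, and it can measure $\nabla f_i$ only at $y_i(t)$. The two objectives are:
\begin{itemize}
\item[O1:] \textbf{\emph{(Safety)}} $y_i(t)\in\Omega_i$ for all $i$ and $t\ge0$.
\item[O2:] \textbf{\emph{(Optimality)}} Every $y_i(t)$ tends to the solution $y^*$ of
\[
\min_{y\in\Omega}\sum_{i=1}^Nf_i(y),\qquad\Omega=\bigcap_{i=1}^N\Omega_i .
\]
\end{itemize}

\begin{assumption}\label{a1}
Fix $0<\sigma<L$ and $G\ge L\max_i\diam\Omega_i$. Each $f_i:\mathbb R^p\to\mathbb R$ is $\sigma$-strongly convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le G$ on $\Omega_i$. The set of such tuples $f=(f_1,\dots,f_N)$ is denoted by $\mathcal F$.
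\end{assumption}

\begin{assumption}\label{a2}
The set $\Omega$ has nonempty interior and is known to all agents. Each $\Omega_i$ is compact, convex and \emph{of class} $q_i\in[1,2]$ in the following sense. There is a concave $1$-Lipschitz function $\psi_i$, positive on $\Int\Omega_i$, with $\Omega_i=\{\psi_i\ge0\}$. For each $y\in\Omega_i$ there is a vector $g_i(y)$ of norm at most one such that, for all $\xi\in\mathbb R^p$,
\begin{equation}\label{class}
\psi_i(\xi)\ge\psi_i(y)+\langle g_i(y),\xi-y\rangle-C\|\xi-y\|^{q_i}.
\end{equation}
\end{assumption}

\begin{assumption}\label{a3}
For each $i$ there is an integer $d$ with $\Delta_i^{d}(y)=\mathbb R^p$ on $\Omega_i$. The least such integer is denoted by $d_i$.
\end{assumption}

\begin{assumption}\label{a4}
Each agent starts at rest in the interior of its zone: $y_i(0)\in\Int\Omega_i$ and $v_i^{(j)}(0)=0$ for $0\le j\le\ell_i-2$.
\end{assumption}

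\begin{remark}
Every convex body is of class $1$. A convex body with $C^{1,q-1}$ boundary is of class $q$, so $q=2$ covers the bounded curvature assumed in \cite{ma}. In both cases one can take for $\psi_i$ a small multiple of $\sqrt2-\sqrt{1+J^2}$, where $J$ is the gauge about an interior point. The zones may be exchanged once before the run, whereas the objectives are not known even to their owners.
\end{remark}

The \emph{entry order} $k_i$ is the least $k\ge1$ such that
\begin{equation}\label{entry}
\big(y+\Delta_i^k(y)\big)\cap\Int\Omega_i\ne\emptyset\quad\text{for all }y\in\Omega\cap\partial\Omega_i .
\end{equation}
Clearly $k_i\le d_i$. If $k_i=1$, we take $q_i=1$, so that $q_i\le k_i$ always holds. Define
\begin{equation}\label{ind}
\begin{aligned}
\kappa_i&=\frac{k_i-1/\ell_i}{q_i},&\kappa&=\max_i\kappa_i,\\
\nu_i&=\max\{1,\,d_i-1/\ell_i\},\quad&\nu&=\max_i\nu_i .
\end{aligned}
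\end{equation}
Put $\bar\kappa=\max\{1,\kappa\}$, and note that $\bar\kappa\le\nu$.

A \emph{protocol} assigns admissible inputs to each $f\in\mathcal F$, deterministically and causally. Causality means the following. If every $\tilde f_i$ coincides with $f_i$ near the set $y_i([0,t])$ traced in the run for $f$, then the runs for $f$ and $\tilde f$ agree on $[0,t]$. This definition permits centralized control and continuous measurement. The worst-case error of a protocol is
\[
R(t)=\sup_{f\in\mathcal F}\ \sup_{\tau\ge t}\ \max_{i\in\mathcal V}\|y_i(\tau)-y^*\| .
\]

\subsection{Explanation of the challenge}
\begin{exam}\label{ex1}
A car in chained form \cite{ms} has output $y=(x_1,\dots,x_4)$ and kinematics
\begin{equation}\label{car}
\dot x_1=v_1,\quad\dot x_2=v_2,\quad\dot x_3=x_2v_1,\quad\dot x_4=x_3v_1 .
\end{equation}
Let its zone be $\{|x_1|+|x_2|+|x_4|\le x_3\le1\}$. Safety gives $|\dot x_3|\le x_3$. Moving between heights $x_3=\varepsilon$ and $x_3=\sqrt\varepsilon$ therefore takes time at least $\frac12\log(1/\varepsilon)$.

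Next, $\varphi=x_4-x_1x_3+x_1^2x_2/2$ satisfies $\dot\varphi=x_1^2v_2/2$. Suppose that a measurement at height $\varepsilon$ reveals that $\varphi$ must change by about $\varepsilon$. If the car remains at that height, the correction takes time at least of order $1/\varepsilon$. To be faster it must back away, maneuver and return. This increases its error for a while, and the next measurement may force it to do the same again.
\end{exam}

\section{Distributed Decision-Making and Control Protocol Based on Retreat and Return}\label{sprot}

The protocol runs in stages $n=1,2,\dots$. Agent $i$ starts stage $n$ once it and its neighbors have completed stage $n-1$, and it waits at rest in between. Each stage lasts at least one time unit and needs one gradient measurement and one exchange with the neighbors. From $s_i^0\in\Omega$, $y_i^0=y_i(0)$ and $z_i^0=\nabla f_i(y_i^0)$, the updates are
\begin{subequations}\label{prot}
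\begin{align}
s_i^n={}&(1-\beta)\Big(s_i^{n-1}+\frac1N\sum_ja_{ij}(s_j^{n-1}-s_i^{n-1})\Big)\nonumber\\
&+\beta P_\Omega\big(s_i^{n-1}-z_i^{n-1}/L\big),\label{ps}\\
r_i^n={}&(1-\varepsilon_n)s_i^n+\varepsilon_ny_i(0),\label{pr}\\
y_i^n={}&\text{end point of }\mathrm{Transfer}(y_i^{n-1},r_i^n;\alpha_i\varepsilon_n,\rho_{i,n}),\label{py}\\
z_i^n={}&z_i^{n-1}+\frac1N\sum_ja_{ij}(z_j^{n-1}-z_i^{n-1})\nonumber\\
&+\nabla f_i(y_i^n)-\nabla f_i(y_i^{n-1}).\label{pz}
\end{align}
\end{subequations}
We have $s_i^n\in\Omega$, and the reference $r_i^n$ lies in the expanding set $(1-\varepsilon_n)\Omega_i+\varepsilon_ny_i(0)$. The parameters are chosen as follows.
\begin{itemize}
\item $\beta=\gamma/\big(4(4L/\sigma+2/\gamma+1)\big)$ and $\varepsilon_n=\big(1-\beta\sigma/(4L)\big)^n$.
\item $\alpha_i=\min\{1,\psi_i(y_i(0))/2\}$.
\item $\rho_{i,n}=c_*\alpha_i\varepsilon_n^{\bar\kappa/\nu_i}$, with $c_*$ from Lemma~\ref{ltr}.
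\end{itemize}

We now describe the control layer \eqref{py} and drop the index $i$. An arc of length $\tau$ is executed from rest to rest by $v_b(t)=\pm(\tau/T)\phi(t/T)$, where $\phi\ge0$ is a fixed smooth bump supported in $(0,1)$ with integral one. For bounded $\tau$, this input is admissible with $T=C\tau^{1/\ell}$. The constants $B,C_0,C_1,c_1,c_2$ below depend only on the agent and the zones. They are fixed in Appendix~\ref{aptr}.

\emph{Step with base $y$, bracket $V$ and size $\eta\le1$.} Let $l\le d$ be the length of $V$, and put $\tau=\eta^{1/l}$ and $\Lambda=3\cdot2^{d-1}$. Let $Y\in\{\pm X_b\}$ maximize $\langle g(y),Y(y)\rangle$. Follow $Y$ for length $\Lambda\tau$, execute the word in F1 for $V$, and follow $-Y$ for length $\Lambda\tau$.

\emph{Retreat from $y$ to depth $D$.} Set $\xi_0=y$ and write $h_m=\psi(\xi_m)$. While $h_m<D$, perform round $m$ as follows. Put $\eta_m=(c_1h_m)^{k/q}$. Among the lists $(V_b)$ of at most $B$ brackets of length at most $k$, choose one that maximizes $\psi(\xi_m+\eta_m\sum_bV_b(\xi_m))$. Execute the corresponding steps, all with base $\xi_m$ and size $\eta_m$, and call the end point $\xi_{m+1}$.

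\emph{$\mathrm{Transfer}(y,r;\varepsilon,\rho)$.} Divide $[y,r]$ into the least number of equal pieces of length at most $c_2\varepsilon$. For the far end $w$ of each piece in turn, do the following.
\begin{itemize}
\item[(i)] Retreat from the current point to depth $4C_0\rho^q$. Let $P$ be the end map of the resulting word and $\hat y$ the point reached.
\item[(ii)] While the current point $\xi$ satisfies $\|\xi-P(w)\|>c_2\varepsilon/C_1$, take a step with base $\hat y$ and size $\rho^d$. Use a bracket $V$ of length at most $d$ that maximizes $\langle V(\xi),P(w)-\xi\rangle$.
\item[(iii)] Run the word from (i) backward.
\end{itemize}
In the first stages, the segment $[y,r]$ may contain points farther than $c_*$ from $\Omega$. In that case the agent uses the same construction with $\Omega$ replaced by $\Omega_i$ and $k$ by $d$, for which \eqref{entry} holds trivially.

\begin{remark}
The first arc of a step moves the agent away from the boundary. A maneuver of amplitude $\tau$ along a bracket of length at least two then needs a margin of order $\tau^q$ instead of $\tau$. This is how curvature enters. The return (iii) reuses the word from (i), so the large displacement of the retreat cancels and only the small correction made in (ii) remains.
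\end{remark}

\section{Convergence and Safety Analysis}\label{sup}

We first state one lemma for the decision-making layer and two for the control layer.

\begin{lemma}\label{ldec}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\|y_i^n-s_i^n\|\le C\varepsilon_n$ for all $i$ and $n$, then $\|s_i^n-y^*\|\le C\varepsilon_n$ for all $i$ and $n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apdec}.
\end{proof}

\begin{lemma}\label{lret}
Under Assumptions~\ref{a2} and~\ref{a3}, there is $D_0\in(0,1/2)$ with the following property. If $y\in\Int\Omega_i$, $\dist(y,\Omega)\le D_0$ and $D\le D_0$, then the retreat from $y$ to depth $D$ terminates, and:
\begin{enumerate}
\item Its end map $P$ and the inverse $P^{-1}$ are $C_1$-Lipschitz.
\item The path of its word from any $\xi$ with $\|\xi-y\|\le c\psi_i(y)$ lies in $\Int\Omega_i$.
\item During round $m$, the path from $y$ stays within $Ch_m^{1/q_i}$ of $y$.
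\item Round $m$ and all later rounds together last at most $C\int_{h_m}^{2D}\tau^{-\kappa_i}d\tau$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ltr}
Under Assumptions~\ref{a2} and~\ref{a3}, there is $c_*\in(0,1)$ with the following property. Let $0<\varepsilon\le1$, $0<\rho\le c_*$ and $\rho^{d_i}\le c_*\varepsilon$. Let $\psi_i(y)\ge\varepsilon$ and $\psi_i(r)\ge\varepsilon$, and let $[y,r]$ lie within $c_*$ of $\Omega$. Then $\mathrm{Transfer}(y,r;\varepsilon,\rho)$ stays in $\Int\Omega_i$ and within $C(\varepsilon+\rho)$ of $[y,r]$. It ends within $\varepsilon/4$ of $r$ and lasts at most
\begin{equation}\label{dur}
C\Big(1+\frac{\|y-r\|}\varepsilon\Big)\Big(\varepsilon\rho^{-\nu_i}+\int_{\varepsilon/2}^{C(\varepsilon+\rho^{q_i})}\tau^{-\kappa_i}d\tau\Big).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lret} and~\ref{ltr}]
See Appendix~\ref{aptr}.
\end{proof}

We take $c_*$ small enough for all agents, and for the variant of the transfer used in the first stages. The main result of this section is the following.

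\begin{theorem}\label{thup}
Under Assumptions~\ref{a1}--\ref{a4}, protocol \eqref{prot} achieves O1 and O2 with admissible inputs, and
\begin{equation}\label{rate}
R(t)\le\begin{cases}
Ce^{-ct},&\kappa<1,\\
Ce^{-c\sqrt t},&\kappa=1,\\
C(1+t)^{-\theta},&\kappa>1,
\end{cases}
\qquad\theta=\frac{\kappa}{(\kappa-1)\nu}.
\end{equation}
If $\kappa=1$ and every agent with $\kappa_i=1$ has $k_i=d_i$, then $R(t)\le Ce^{-ct}$.
\end{theorem}

\begin{proof}
Concavity gives $\psi_i(r_i^n)\ge2\alpha_i\varepsilon_n$. Since $\bar\kappa d_i/\nu_i\ge1$, we also have $\rho_{i,n}^{d_i}\le c_*\alpha_i\varepsilon_n$. Suppose that $\psi_i(y_i^{n-1})\ge\alpha_i\varepsilon_{n-1}$, which is true for $n=1$. Then Lemma~\ref{ltr} applies. Stage $n$ is safe and ends with $\|y_i^n-r_i^n\|\le\alpha_i\varepsilon_n/4$, so $\psi_i(y_i^n)\ge\alpha_i\varepsilon_n$. By induction, O1 holds.

It also follows that $\|y_i^n-s_i^n\|\le C\varepsilon_n$. By Lemma~\ref{ldec}, the segment $[y_i^{n-1},r_i^n]$ lies within $C\varepsilon_n$ of $y^*$. Hence only a bounded number of stages use the variant with $k=d$, and their total duration is bounded. Moreover, at all times after agent $i$ has completed stage $n$,
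\begin{equation}\label{err}
\|y_i(t)-y^*\|\le C(\varepsilon_n+\rho_{i,n})\le C\varepsilon_n^{\bar\kappa/\nu}.
\end{equation}

In \eqref{dur}, the first factor is bounded, and $\varepsilon_n\rho_{i,n}^{-\nu_i}\le C\varepsilon_n^{1-\bar\kappa}$. The integral is at most $C$, $Cn$ or $C\varepsilon_n^{1-\kappa_i}$, according as $\kappa_i<1$, $\kappa_i=1$ or $\kappa_i>1$. If $\kappa_i=1$ and $k_i=d_i$, then $\nu_i=q_i$ and $\rho_{i,n}^{q_i}\le\varepsilon_n$, so the integral is bounded.

If $T_n$ bounds the duration of stage $n$ for every agent, all agents complete that stage by time $T_1+\dots+T_n$. This sum is at most $Cn$ in the two exponential cases, $Cn^2$ if $\kappa=1$, and $C\varepsilon_n^{1-\kappa}$ if $\kappa>1$. As $\varepsilon_n$ is geometric, \eqref{err} gives the stated bounds.
\end{proof}

For comparison, we consider agents that are told the optimum in advance.

\begin{theorem}\label{thknown}
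Let Assumptions~\ref{a2}--\ref{a4} hold and let $y^*\in\Omega$ be given. Agent $i$ has a safe admissible trajectory with
\[
\|y_i(t)-y^*\|\le\begin{cases}Ce^{-ct},&\kappa_i\le1,\\ C(1+t)^{-1/(q_i(\kappa_i-1))},&\kappa_i>1.\end{cases}
\]
The constants do not depend on $y^*$.
\end{theorem}

\begin{proof}
Take $w\in\Int\Omega_i$ close to $y^*$ and compute the retreat from $w$ to depth $D_0$. It ends in the compact set $\{\psi_i\ge D_0\}$. By F2, the agent can reach that end point safely in bounded time. It then runs the retreat backward and rests at $w$.

If it is in round $m$ at time $t$, Lemma~\ref{lret} gives
\[
t\le C+C\int_{h_m}^{2D_0}\tau^{-\kappa_i}d\tau,\qquad\|y_i(t)-w\|\le Ch_m^{1/q_i}.
\]
These inequalities imply the claimed bound with $w$ in place of $y^*$, uniformly in $w$.

Now let $w\to y^*$. Along a subsequence the inputs converge weak-$*$. Since \eqref{sys} is affine in the input, the states converge uniformly on bounded intervals. Safety, admissibility and the bound all pass to the limit.
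\end{proof}

\section{Lower Bounds via a Barrier Function}\label{slow}

The lower bounds need one more assumption.

\begin{assumption}\label{a5}
For all $i$ and $j$, the space $\Delta_i^j(y)$ has constant dimension on a neighborhood of $\Omega_i$, and the bracket of two sections of $\Delta_i^j$ is a section of $\Delta_i^{j+1}$.
\end{assumption}

\begin{remark}
When $d_i\le3$, the bracket condition follows from the constant dimensions. Assumption~\ref{a5} also holds for chained systems of any dimension, and hence for vehicles with trailers wherever they admit a chained form.
\end{remark}

The next lemma generalizes the function $\varphi$ of Example~\ref{ex1}.

\begin{lemma}\label{lphi}
Under Assumption~\ref{a5}, let $2\le k\le d_i$ and $y^\circ\in\Omega_i$, and let $\zeta$ be a unit vector orthogonal to $\Delta_i^{k-1}(y^\circ)$. There is a smooth function $\Phi(w,y)$, defined for $w$ near $y^\circ$ and all $y$, such that $\Phi(w,w)=0$ and
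\begin{align}
|\Phi(y^\circ,y)-\langle\zeta,y-y^\circ\rangle|&\le M_i\|y-y^\circ\|^2,\label{phi1}\\
|\langle\nabla_y\Phi(w,y),\xi\rangle|&\le C\|y-w\|^{k-1}\|\xi\|\label{phi2}
\end{align}
for $y\in\Omega_i$ and $\xi\in\Delta_i^1(y)$. One constant $M_i$ serves all $y^\circ$ and $\zeta$, and all zones within a fixed compact set near which Assumption~\ref{a5} holds.
\end{lemma}
\begin{proof}
See Appendix~\ref{apphi}.
\end{proof}

\begin{definition}\label{dsharp}
Let $k_i\ge2$. A point $y^\circ\in\Omega\cap\partial\Omega_i$ is \emph{sharp} for agent $i$ if there are $c_0>0$ and a unit vector $\zeta\perp\Delta_i^{k_i-1}(y^\circ)$ with
\[
\langle\zeta,y-y^\circ\rangle\ge c_0\|y-y^\circ\|^{q_i}\quad\text{for all }y\in\Omega_i .
\]
If $q_i=2$, we also require $c_0>M_i$.
\end{definition}

For a polytope with $q_i=1$, a sharp point is a vertex $y^\circ\in\Omega$ such that $y^\circ+\Delta_i^{k_i-1}(y^\circ)$ meets the polytope only at $y^\circ$.

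We also need an inequality of Landau--Kolmogorov type. On a safe admissible trajectory, $y_i^{(\ell_i)}$ is bounded. If $\|y_i-w\|\le H$ on an interval of length $\tau$, then on that interval
\begin{equation}\label{lk}
\|\dot y_i\|\le C\big(H/\tau+\tau^{\ell_i-1}\big).
\end{equation}
To see this, subtract the Taylor polynomial of degree $\ell_i-1$. The remainder is $O(\tau^{\ell_i})$ and its derivative is $O(\tau^{\ell_i-1})$. Then use the equivalence of norms on polynomials of that degree.

The following lemma shows that safety alone imposes a barrier inequality at a sharp point, whatever the controller.

\begin{lemma}\label{lbar}
Let Assumptions~\ref{a2}--\ref{a4} and~\ref{a5} hold, let $y^\circ$ be sharp for agent $i$, and let $\kappa_i\ge1$. There is a smooth function $h$ with
\begin{equation}\label{hb}
c\|y-y^\circ\|^{q_i}\le h(y)\le C\|y-y^\circ\|,\qquad y\in\Omega_i,
\end{equation}
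such that every safe admissible trajectory satisfies $h(y_i(t))>0$ and, almost everywhere,
\begin{equation}\label{bar}
\|\dot y_i\|\le Ch^{(1-1/\ell_i)/q_i},\qquad|\dot h|\le Ch^{\kappa_i}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{apbar}.
\end{proof}

\begin{theorem}\label{thlow}
Let Assumptions~\ref{a1}--\ref{a4} and~\ref{a5} hold, and suppose that some agent $i$ with $\kappa_i=\kappa$ has a sharp point. Every protocol that achieves O1 and O2 for all $f\in\mathcal F$ satisfies the following.
\begin{enumerate}
\item If $\kappa>1$, then $\limsup_{t\to\infty}t^\theta R(t)>0$, with $\theta$ as in \eqref{rate}.
\item If $\kappa=1$ and $k_i<d_i$, then $R(t)\ge e^{-C\sqrt t}$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y^\circ$ be the sharp point. In case 1), let $j$ be an agent with $\nu_j=\nu$. In case 2), let $j=i$. In both cases $d_j\ge2$. Apply Lemma~\ref{lphi} to agent $j$, with $k=d_j$ and a unit vector $\zeta'\perp\Delta_j^{d_j-1}(y^\circ)$, to obtain $\Phi$.

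Since $\Int\Omega\ne\emptyset$, there is a unit vector $e$ with $\langle\zeta',e\rangle\ne0$ and $y^\circ+\tau e\in\Omega$ for all small $\tau\ge0$. The identity $\Phi(w,w)=0$ gives $\nabla_w\Phi(y^\circ,y^\circ)=-\zeta'$. Hence, for $w,y$ near $y^\circ$ and small $\tau>0$,
\begin{equation}\label{gap}
|\Phi(w+\tau e,y)-\Phi(w,y)|\ge c_3\tau .
\end{equation}

\emph{Moving the optimum inside a small ball.}
Put $\bar\sigma=(\sigma+L)/2$, and let all objectives in the tuple $f^1$ equal $\frac{\bar\sigma}2\|y-y^\circ\|^2$. Fix a smooth function $\chi$ that equals one on $\mathcal B(0,1/2)$ and has compact support in the open unit ball.

Suppose that on a small ball $\mathcal B(w,\delta)$ the Hessian of $f_i$ is $\bar\sigma I$, and that the sum of the objectives has zero gradient at $w$. Subtract from $f_i$ the function
\begin{equation}\label{bump}
N\bar\sigma c_4\delta\,\langle e,y-w\rangle\,\chi\big((y-w)/\delta\big).
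\end{equation}
For a small fixed $c_4\le1/4$, its Hessian has norm at most $(L-\sigma)/2$, and this Hessian vanishes on $\mathcal B(w,\delta/2)$. The new sum has zero gradient at $w'=w+c_4\delta e$. The hypothesis therefore holds again on $\mathcal B(w',\delta/4)$, and the operation can be repeated.

Start from $f^1$, $w=y^\circ$ and a small $\delta$. All tuples obtained in this way belong to $\mathcal F$, and all the points $w'$ lie in $\Omega$, so they are the optima. Only $f_i$ is changed. By causality, the run is unchanged up to the time when agent $i$ first reaches $\mathcal B(w,\delta)$.

\emph{Case 1).}
Integrating \eqref{bar} and using \eqref{hb}, we obtain
\[
\|y_i(t)-y^\circ\|\ge c(1+t)^{-1/(\kappa-1)}
\]
on every safe run. For large $t$, choose $\delta=ct^{-1/(\kappa-1)}$ so that agent $i$ avoids $\mathcal B(y^\circ,\delta)$ on $[0,t]$. The runs for $f^1$ and for its modification \eqref{bump} then share the point $y_j(t)$. Their optima are $y^\circ$ and $y^\circ+c_4\delta e$.

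Suppose that $R(t)=o(t^{-\theta})$. In either run, \eqref{lk} on an interval of length $R(\tau)^{1/\ell_j}$ starting at $\tau$ gives $\|\dot y_j(\tau)\|\le CR(\tau)^{1-1/\ell_j}$. Let $w$ be the optimum of the run. Then $\Phi(w,y_j(\tau))\to0$, so \eqref{phi2} yields
\[
|\Phi(w,y_j(t))|\le C\int_t^\infty R(\tau)^{\nu}d\tau=o\big(t^{1-\theta\nu}\big)=o(\delta).
\]
Here we used $\theta\nu-1=1/(\kappa-1)$. This estimate holds for both optima, and $y_j(t)$ is near $y^\circ$. It therefore contradicts \eqref{gap}.

\emph{Case 2).}
Put $\omega=(d_i-1/\ell_i)/q_i$, so that $\omega>\kappa_i=1$. Fix a small $\delta_1$ and set $w_1=y^\circ$. Given $f^m$ with optimum $w_m$, let $t_m$ be the first time at which agent $i$ reaches $\mathcal B(w_m,\delta_m)$ in the run for $f^m$. This time is finite by O2.

By \eqref{gap}, one of the two points $w_{m+1}\in\{w_m,\,w_m+c_4\delta_me\}$ satisfies
\[
|\Phi(w_{m+1},y_i(t_m))|\ge c_3c_4\delta_m/2 .
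\]
Accordingly, let $f^{m+1}$ be $f^m$ or its modification on $\mathcal B(w_m,\delta_m)$. The runs for $f^m$ and $f^{m+1}$ agree up to $t_m$. Put $\delta_{m+1}=c_5\delta_m$, with $c_5\le1/4$ so small that $|\Phi(w_{m+1},\cdot)|\le c_3c_4\delta_m/4$ on $\mathcal B(w_{m+1},\delta_{m+1})$. The balls are strictly nested, so $T=t_{m+1}-t_m>0$.

At time $t_m$ we have $h\le C\delta_1$. By \eqref{bar}, $h\le C\delta_1e^{CT}$ on $[t_m,t_{m+1}]$. On this interval, \eqref{hb} and \eqref{bar} give
\begin{align*}
\|y_i-w_{m+1}\|&\le C(\delta_1e^{CT})^{1/q_i},\\
\|\dot y_i\|&\le C(\delta_1e^{CT})^{(1-1/\ell_i)/q_i}.
\end{align*}
Meanwhile $\Phi(w_{m+1},y_i)$ changes by at least $c_3c_4\delta_m/4$. Hence \eqref{phi2} gives
\[
\delta_m\le CT(\delta_1e^{CT})^\omega\le C\delta_1^\omega e^{CT}.
\]
Thus $T\ge c\log(1/\delta_1)$ as long as $\delta_m\ge\delta_1^{(1+\omega)/2}$. This holds for at least $c\log(1/\delta_1)$ indices $m$.

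Let $\bar m$ be the first index for which it fails. Then $t_{\bar m}\ge c\log^2(1/\delta_1)$. At that time, in the run for $f^{\bar m}$, the error of agent $i$ equals $\delta_{\bar m}\ge c_5\delta_1^{(1+\omega)/2}$. Therefore
\[
R\big(c\log^2(1/\delta_1)\big)\ge c_5\delta_1^{(1+\omega)/2}
\]
for all small $\delta_1$, which proves the claim.
\end{proof}

For a common zone, as in \cite{ma}, the two indices merge.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a4} and~\ref{a5} hold, and let all agents share one zone of class $q$. Protocol \eqref{prot} converges exponentially if $\nu\le q$, and satisfies $R(t)=O(t^{-1/(\nu-q)})$ if $\nu>q$. In the latter case there is a zone of class $q$, for the same agents, on which no safe protocol has $R(t)=o(t^{-1/(\nu-q)})$. For $q=2$, every sufficiently small ball in $\Omega$ is such a zone.
\end{corollary}

\begin{proof}
Let $d_i\ge2$. Since $\Omega$ is contractible, it carries a continuous unit field $\zeta(y)\perp\Delta_i^{d_i-1}(y)$. By Brouwer's theorem, the map $y\mapsto P_\Omega(y-\zeta(y))$ has a fixed point $y^\circ$. There $\langle\zeta(y^\circ),y-y^\circ\rangle\ge0$ for all $y\in\Omega$, so \eqref{entry} fails for $k=d_i-1$. Hence $k_i=d_i$ for every agent. Consequently $\kappa\le1$ if $\nu\le q$, and $\kappa=\nu/q$ otherwise. Theorem~\ref{thup} gives the upper bounds.

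Let $\nu_i=\nu>q$. For a ball of radius $\delta$, the fixed point above satisfies the inequality in Definition~\ref{dsharp} with $q=2$ and $c_0=1/(2\delta)$. It is therefore sharp when $\delta$ is small.

For $q<2$, take orthonormal coordinates $x_1,\dots,x_p$ centered at a point of $\Int\Omega$, with the last axis orthogonal to $\Delta_i^{d_i-1}$ there. For small $\delta$, consider the zone
\[
\sum_{b<p}|x_b|^q+|\delta-x_p|^q\le\delta^q .
\]
It is of class $q$. On it, $0\le x_p\le2\delta$ and $\sum_{b<p}|x_b|^q\le q\delta^{q-1}x_p$, so the origin is sharp. In both cases Theorem~\ref{thlow} applies.
\end{proof}

\section{Examples}\label{sex}

\emph{A common zone.} A unicycle has $d=2$, and the car \eqref{car} has $d=3$. For networks of identical vehicles, Corollary~\ref{cor} gives the following worst-case rates.
\begin{center}
\begin{tabular}{lcc}
\hline
&corners ($q=1$)&bounded curvature ($q=2$)\\\hline
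unicycle, $\ell=1$&exponential&exponential\\
unicycle, $\ell=2$&$t^{-2}$&exponential\\
car, $\ell=1$&$t^{-1}$&exponential\\
car, $\ell=2$&$t^{-2/3}$&$t^{-2}$\\\hline
\end{tabular}
\end{center}

\emph{Different zones.} Let $N=2$, $q_1=q_2=1$ and
\begin{align*}
\Omega_1&=\{|x_1|+|x_2|+|x_4|\le x_3\le1\},\\
\Omega_2&=\{y\in[-1,1]^4:x_3\le1/2\}.
\end{align*}
For the car, the third basis vector $e_3$ lies in $\Delta^2$. For every $y\in\Omega$ we have $y+e_3/4\in\Int\Omega_1$ and $y-e_3/4\in\Int\Omega_2$. Also, $\Delta^1$ is orthogonal to $e_3$ at the points $0$ and $e_3/2$. Hence $k_1=k_2=2$. The origin is sharp for agent 1, because $x_3\ge\|y\|/2$ on $\Omega_1$. Theorems~\ref{thup}, \ref{thknown} and~\ref{thlow} give the following.

\begin{itemize}
\item[(a)] For two cars with $\ell_i=1$, we have $\kappa=1$ and $k_1<d_1$. The optimal worst-case error is $\exp(-\Theta(\sqrt t))$. With a known optimum the convergence is exponential.
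\item[(b)] For two cars with $\ell_i=2$, we have $\kappa=3/2$ and $\nu=5/2$. The optimal rate is $t^{-6/5}$. With a known optimum the error is $O(t^{-2})$.
\item[(c)] Let agent 1 have $\ell_1=2$ and a third input, with $\dot x_4=v_3$ in place of the last equation in \eqref{car}. Then $k_1=d_1=2$, and the origin is still sharp. Let agent 2 be a car with $\ell_2=1$. Now $\kappa=3/2$ comes from agent 1 and $\nu=2$ from agent 2, so the optimal rate is $t^{-3/2}$. In the same zones, two copies of agent 1 attain $t^{-2}$, and two copies of agent 2 attain $e^{-c\sqrt t}$.
\end{itemize}
The mixed network in (c) is slower than both homogeneous ones. Agent 1 supplies information late, and agent 2 needs large maneuvers to act on it.

\section{Conclusion}\label{scon}
We gave a safe distributed protocol for bracket-generating agents with bounded actuators, different convex zones and measured gradients. Its rate is governed by one index for approaching the boundary and one for maneuvering. For regular brackets and a sharp boundary point, its polynomial rate is optimal among deterministic protocols, and so is its stretched exponential rate when $k_i<d_i$ for the critical agent. The results assume exact models and measurements, and they do not cover agents with general drift. The optimal rates without Assumption~\ref{a5} or without a sharp point remain open.

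\appendices

\section{Proof of Lemma~\ref{ldec}}\label{apdec}
Let $F=\frac1N\sum_if_i$ and $\mathcal T(s)=P_\Omega(s-\nabla F(s)/L)$. The map $\mathcal T$ fixes $y^*$ and is a contraction with factor $1-\sigma/L$. Write $s,z,y$ for the stacked vectors at stage $n$, a bar for the average over agents, and a superscript $+$ for stage $n+1$. Put
\begin{gather*}
E_1=\sqrt N\|\bar s-y^*\|,\qquad E_2=\|s-\mathbf 1\otimes\bar s\|,\\
E_3=\|z-\mathbf 1\otimes\bar z\|/L,\qquad\delta_n=\|y-s\|\le C\varepsilon_n .
\end{gather*}
Averaging \eqref{pz} gives $\bar z=\frac1N\sum_i\nabla f_i(y_i^n)$. Hence $\sqrt N\|\bar z-\nabla F(\bar s)\|\le L(E_2+\delta_n)$. The stacked projections $P_\Omega(s_i-z_i/L)$ therefore differ from $\mathbf 1\otimes\mathcal T(\bar s)$ by at most $H=2E_2+E_3+\delta_n$.

The matrix $I-\mathcal L/N$ contracts disagreement by the factor $1-\gamma$, and $\|\mathcal L/N\|\le1$. Thus
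\begin{align*}
E_1^+&\le(1-\beta\sigma/L)E_1+\beta H,\\
E_2^+&\le(1-\gamma)E_2+\beta H,\\
\|s^+-s\|&\le E_2+2\beta E_1+\beta H,\\
E_3^+&\le(1-\gamma)E_3+\|s^+-s\|+\delta_n+\delta_{n+1}.
\end{align*}
Let $E=(4L/\sigma)E_1+(2/\gamma)E_2+E_3$. By the choice of $\beta$,
\begin{align*}
E^+&\le E-2\beta E_1-E_2-\gamma E_3+\tfrac\gamma4H+\delta_n+\delta_{n+1}\\
&\le\big(1-\beta\sigma/(2L)\big)E+C\varepsilon_n .
\end{align*}
The initial value of $E$ is bounded uniformly over $\mathcal F$. Since $\varepsilon_{n+1}/\varepsilon_n=1-\beta\sigma/(4L)$, we conclude that $E\le C\varepsilon_n$. \qed

\section{Proofs of Lemmas~\ref{lret} and~\ref{ltr}}\label{aptr}
We drop the index $i$ except in $\Omega_i$, $\kappa_i$ and $\nu_i$. We cut the fields off outside a neighborhood of $\Omega_i$, which changes no safe path.

\subsection{One step}
There is $C_0$ such that a step with base $y\in\Omega_i$, size $\eta=\tau^l$ and end map $S$ has the following properties.
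\begin{itemize}
\item[S1:] $\|S(\xi)-\xi-\eta V(\xi)\|\le C_0\eta^{1+1/d}$, and $S$ and $S^{-1}$ are $(1+C_0\eta)$-Lipschitz.
\item[S2:] The path from $\xi$ stays within $C_0\tau$ of $\xi$ and lasts at most $C_0\tau^{1/\ell}$.
\item[S3:] On that path, $\psi\ge\psi(y)-C_0(\tau^q+\eta+\|\xi-y\|)$.
\end{itemize}

The map $S$ is the end map in F1 conjugated by a flow that is $O(\tau)$-close to the identity in $C^1$. Hence $S(\xi)=\xi+\tau^lV(\xi)+O(\tau^{l+1})$. Both $S$ and $S^{-1}$ are smooth in $(\tau,\xi)$, so their Taylor expansions in $\tau$ can be differentiated in $\xi$. This proves S1, and S2 is immediate.

For S3, first let $\xi=y$. Call $\langle g(y),\cdot-y\rangle$ the height, and put $a=\langle g(y),Y(y)\rangle$. By the choice of $Y$, we have $|\langle g(y),X_b(y)\rangle|\le a$ for all $b$. Along the path, each field differs from its value at $y$ by $O(\tau)$.

Up to errors $O(\tau^2)$, the first arc raises the height from $0$ to $\Lambda\tau a$. The middle word has length at most $\Lambda\tau$, so it lowers the height by at most $\Lambda\tau a$. The last arc, read backward, starts at $S(y)$, where the height is at least $-C\eta$, and does not lower it. The height is therefore at least $-C(\tau^2+\eta)$ on the whole path. Now \eqref{class} and S2 give S3 for $\xi=y$.

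For general $\xi$, the two paths stay within $C\|\xi-y\|$ of each other, and $\psi$ is Lipschitz. This proves S3.

\subsection{Proof of Lemma~\ref{lret}}
Let $y_0\in\Omega\cap\partial\Omega_i$. By \eqref{entry} and rational approximation, there are $\tau>0$ and a finite list $(V_b)$ of brackets of length at most $k$, with repetitions, such that $\psi(y_0+\tau\sum_bV_b(y_0))>0$. For $y$ near $y_0$, the difference $\psi(y+\tau\sum_bV_b(y))-\psi(y)$ is then bounded below by a positive constant.

Concavity and compactness now give $B$, $\mu>0$ and $\delta_0>0$ with the following property. If $\dist(y,\Omega)\le\delta_0$, $0\le\psi(y)\le\delta_0$ and $0<\eta\le\delta_0$, then some list of at most $B$ such brackets satisfies
\[
\psi\Big(y+\eta\sum_bV_b(y)\Big)\ge\psi(y)+\mu\eta .
\]
If $\Omega\cap\partial\Omega_i$ is empty, this property is vacuous for small $\delta_0$.

Since $k\ge q$, we have $\eta_m\le c_1h_m$. By S1, for small $c_1$ and as long as $\dist(\xi_m,\Omega)\le\delta_0$,
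\begin{equation}\label{inc}
h_m+\mu\eta_m/2\le h_{m+1}\le2h_m .
\end{equation}
Summing gives $\sum_{m'<m}\eta_{m'}\le2h_m/\mu$, and so $\|\xi_m-y\|\le Ch_m\le2CD$. For small $D_0$, induction shows that every $\xi_m$ stays within $\delta_0$ of $\Omega$. Hence \eqref{inc} always holds, and the retreat terminates.

By S1 and the bound on $\sum_m\eta_m$, the end map of any initial sequence of steps is $C_1$-Lipschitz, and so is its inverse. This proves 1).

Each step in round $m$ has $\tau\le\eta_m^{1/k}=(c_1h_m)^{1/q}$. On the path from $\xi$, it starts within $C(\eta_m+\|\xi-y\|)$ of its base $\xi_m$. By S3, during that round
\[
\psi\ge h_m-Cc_1h_m-C\|\xi-y\| .
\]
We fix $c_1$ with $Cc_1\le1/2$. Since $h_m\ge\psi(y)$, this proves 2). Claim 3) follows from S2 and $\|\xi_m-y\|\le Ch_m$.

Finally, by S2 and \eqref{inc}, round $m$ lasts at most
\[
C\eta_m^{1/(k\ell)}=C\eta_m(c_1h_m)^{-\kappa_i}\le C\int_{h_m}^{h_{m+1}}\tau^{-\kappa_i}d\tau .
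\]
Summation proves 4). \qed

\subsection{Proof of Lemma~\ref{ltr}}
We choose $c_2\le1/4$ small, and then $c_*$ much smaller. By concavity, $\psi\ge\varepsilon$ on $[y,r]$. We show by induction that the agent arrives within $c_2\varepsilon$ of each point $w$. Under the induction hypothesis it starts from a point $y'$ with $\|y'-w\|\le2c_2\varepsilon$ and $\psi(y')\ge\varepsilon/2$.

Lemma~\ref{lret} applies to part (i). This part is safe, and $\hat y=P(y')$ satisfies
\[
\psi(\hat y)\ge\max\{4C_0\rho^q,\varepsilon/2\},\qquad\|\hat y-P(w)\|\le2C_1c_2\varepsilon .
\]

By Assumption~\ref{a3} and compactness, there is $\mu'>0$ with $\max_V\langle V(\xi),e\rangle\ge\mu'$ for all $\xi\in\Omega_i$ and all unit vectors $e$. The maximum is over brackets of length at most $d$. Put $\eta=\rho^d\le c_*\varepsilon$. By S1, each step of part (ii) reduces the distance to $P(w)$ by at least
\[
\mu'\eta-C_0\eta^{1+1/d}-CC_1\eta^2/(c_2\varepsilon)\ge\mu'\eta/2 .
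\]
Every step therefore starts within $4C_1c_2\varepsilon$ of $\hat y$. It has $\tau\le\rho$, so S3 gives
\[
\psi\ge\psi(\hat y)-C_0(\rho^q+c_*\varepsilon+4C_1c_2\varepsilon)>0
\]
along it. There are at most $C\varepsilon\rho^{-d}$ steps, each lasting at most $C_0\rho^{1/\ell}$. Part (ii) thus lasts at most $C\varepsilon\rho^{-\nu_i}$.

Let $\xi$ be the end point of part (ii). Part (iii) ends at $y''=P^{-1}(\xi)$, and
\[
\|y''-w\|\le C_1\|\xi-P(w)\|\le c_2\varepsilon .
\]
Its path is the path of the retreat word from $y''$, traversed backward. Since $\|y''-y'\|\le3c_2\varepsilon$, this path is safe by part 2) of Lemma~\ref{lret}. This completes the induction.

By part 3) of Lemma~\ref{lret}, the Lipschitz bounds and S2, all three paths stay within $C(\varepsilon+\rho)$ of $w$. By part 4), parts (i) and (iii) each last at most a constant times the integral in \eqref{dur}. Multiplying by the number of pieces gives \eqref{dur}. \qed

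\section{Proof of Lemma~\ref{lphi}}\label{apphi}
Near $y^\circ$, choose a frame $V_1,\dots,V_p$ such that each $\Delta^j$ is spanned by $V_1,\dots,V_{n_j}$. Extend $\zeta$ to a smooth field $\zeta(w)\perp\Delta^{k-1}(w)$. For each $w$, use affine coordinates $x$ centered at $w$ in which $V_b(w)=\partial_b$.

For $a=1,\dots,k-1$, we construct a polynomial $\varphi_a$ with no constant term and linear part $\langle\zeta(w),y-w\rangle$ such that
\begin{equation}\label{indphi}
V_b\varphi_a=O(\|x\|^a)\quad\text{for }b\le n_{k-a}.
\end{equation}
For $a=1$, the linear part itself works.

Suppose that \eqref{indphi} holds for some $a\le k-2$, and put $n'=n_{k-a-1}$. For $b\le n'$, let $Q_b$ be the homogeneous part of degree $a$ in the Taylor expansion of $V_b\varphi_a$. For $b,b'\le n'$,
\[
[V_b,V_{b'}]\varphi_a=\partial_bQ_{b'}-\partial_{b'}Q_b+O(\|x\|^a).
\]
By Assumption~\ref{a5}, $[V_b,V_{b'}]$ is a section of $\Delta^{k-a}$, so the left side is $O(\|x\|^a)$. The polynomial $\partial_bQ_{b'}-\partial_{b'}Q_b$ is homogeneous of degree $a-1$, and must therefore vanish.

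Write $x=(x',x'')$ with $x'\in\mathbb R^{n'}$. By the Poincar\'e lemma,
\[
Q(x)=\int_0^1\sum_{b\le n'}x_bQ_b(\tau x',x'')\,d\tau
\]
satisfies $\partial_bQ=Q_b$ for $b\le n'$. It is homogeneous of degree $a+1\ge2$, so $V_bQ=Q_b+O(\|x\|^{a+1})$. Hence $\varphi_{a+1}=\varphi_a-Q$ has the required properties.

Put $\Phi(w,\cdot)=\varphi_{k-1}$. Its coefficients depend smoothly on $w$ and linearly on $\zeta(w)$. This gives \eqref{phi1}, and a finite cover by frame neighborhoods makes $M_i$ uniform. For $y$ near $w$, \eqref{phi2} is \eqref{indphi} with $a=k-1$. For the remaining $y\in\Omega_i$, it follows from the boundedness of $\nabla_y\Phi$. \qed

\section{Proof of Lemma~\ref{lbar}}\label{apbar}
Write $k,q,\ell,y$ for $k_i,q_i,\ell_i,y_i$. Apply Lemma~\ref{lphi} with the vector $\zeta$ of Definition~\ref{dsharp}, and put
\[
h(y)=\Phi(y^\circ,y)+K\|y-y^\circ\|^{2k}.
\]
By \eqref{phi1} and sharpness, \eqref{hb} holds near $y^\circ$. It holds on all of $\Omega_i$ when $K$ is large. From \eqref{phi2} and \eqref{hb}, every safe trajectory satisfies
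\begin{equation}\label{hd}
|\dot h|\le Ch^{(k-1)/q}\|\dot y\| .
\end{equation}

Fix a time $t$ with $H=h(y(t))>0$, and put $\tau=H^{1/(q\ell)}$. Let $\tau'\le\tau$ be maximal such that $h\le2H$ on $[t,t+\tau']$. On this interval $\|y-y^\circ\|\le CH^{1/q}$. By \eqref{lk}, the length of the path there is at most $C(H^{1/q}+\tau'^{\ell})\le CH^{1/q}$. By \eqref{hd}, $h$ changes by at most $CH^{k/q}$.

The hypothesis $\kappa_i\ge1$ gives $k>q$. For small $H$ the change is thus less than $H$, which forces $\tau'=\tau$. Now \eqref{lk} yields
\[
\|\dot y(t)\|\le CH^{(1-1/\ell)/q}.
\]
For $H$ bounded away from zero, this bound is trivial. Substituting it into \eqref{hd} proves \eqref{bar} wherever $h>0$.

Finally, $h(y(0))>0$ because $y(0)\in\Int\Omega_i$. Since $\kappa_i\ge1$ and $h$ is bounded, \eqref{bar} gives $\dot h\ge-Ch$. Hence $h$ never vanishes. \qed

\end{document}
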